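# Resource-Fair LLM Serving with Unknown Lengths: The Frontier between Throughput and Batching Externality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In batched large language model (LLM) serving, every request in a step may pay for the largest key–value (KV) cache in the batch. Yao and Zhou (2026) call the excess the *batching externality*. They limit it by a fairness constraint that keeps co-batched requests within $\alpha$ tokens of each other. We determine how much throughput must be given up to limit this externality when request lengths are unknown. We work in their nonpreemptive backlog model, with independent random lengths.

Our main result is a polynomial-time policy for arbitrary, explicitly given length distributions. It meets any fairness constraint and any budget on the expected externality. Its expected number of steps is at most $70$ times that of the best adaptive policy meeting the same requirements, even if that policy learns each length upon admission. The factor approaches $14$ when the longest request is negligible against the backlog. For identically distributed lengths, a gated first-come, first-served rule is within a factor $5+\sqrt5$ of every policy whose externality averages at most $\alpha$ per token. If the common tail is unbounded and rapidly varying, as for geometric, Weibull and lognormal lengths, we find the exact frontier as the batch size and backlog grow. The gated rule attains it.

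We also obtain a constant-factor guarantee for the schedule-dependent part of the inference cost. Against a scheduler that knows all lengths in advance, the best worst-case ratio for total inference cost is $\Theta(B^{1/3})$, where $B$ is the batch size.

**Keywords:** stochastic scheduling, computational fairness, LLM serving

## 1 Introduction

An LLM server generates one token per step for each request in its batch, and each request's KV cache grows with every token. Continuous batching refills a slot as soon as it is free (Yu et al. 2022). This keeps the batch full, but it places new requests beside old ones. When the cost of a step is driven by the largest cache, the new requests pay for tokens they do not have.

Yao and Zhou (2026) formalized this effect. They split the inference cost into a fixed term, a makespan term and a batching externality. They then proposed to control the externality by bounding the progress gap within a batch by $\alpha$. Their main analysis assumes known lengths. In that case the conflict is mild, because static batches of sorted requests have no externality and lose at most the length of one request in makespan.

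In practice, a length is observed only when the request ends. One unexpectedly long request then forces a choice: leave the other slots empty, or fill them and make every newcomer pay for the long cache. The interval-based guarantee of Yao and Zhou deteriorates with the prediction error, and it does not say what the best policy can achieve. This paper answers that question.

**Resource fairness as an optimal control.** A hard bound on the progress gap is only one way to limit the externality. An adaptive policy could instead tolerate large gaps on some occasions and avoid them on others. For identically distributed lengths, we show that this freedom is worth only a constant factor in throughput. For rapidly varying tails and large batches, it is asymptotically worth nothing.

**The timing of length information.** Some predictors estimate a length from the prompt, and others use the model's internal state after service has begun (Shahout et al. 2024). Without preemption, these two kinds of information have very different values. Exact lengths revealed after admission improve on known distributions by at most a constant factor. Exact lengths revealed beforehand can lower the cost by a factor of order $B^{1/3}$.

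### 1.1 Main Contributions

All results concern a backlog of requests with independent lengths, served without preemption. The lower bounds allow a policy to use any number of workers and to learn each length upon admission.

**A hard constraint is nearly as good as an average constraint.** Yao and Zhou show that an $\alpha$-fair schedule has externality at most $\alpha$ per token. Theorem 1 gives a converse for identically distributed lengths. A simple $\alpha$-fair rule, which does not use the distribution, needs at most $5+\sqrt5$ times as many steps in expectation as any policy with that average externality. The theorem also gives a formula for the optimum, up to this factor.

**A constant-factor policy for arbitrary distributions.** Theorem 2 is the main result. It lets every request have its own known distribution on a finite range. Our policy, Tail-Matched Gating, meets the externality budget and approximates the optimal adaptive makespan. The factor does not depend on the batch size, the number of requests or the distributions. The theorem also covers step times that grow with the largest cache, such as affine ones, with a factor that depends on their growth rate.

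**The exact frontier.** Theorem 3 treats a common unbounded, rapidly varying tail as the batch size and backlog grow. Let $G$ be the tail scale defined in Section 4. The least externality per token at utilization $u$ is asymptotically $\varphi(u)G$, where

$$
\varphi(u)=\begin{cases}\dfrac{u}{2(1-u)}, & 0<u\le \tfrac12,\\[8pt] \dfrac{3u-1}{2u}, & \tfrac12\le u<1.\end{cases}\tag{1}
$$

The fairness parameter $\alpha\approx Gu/(1-u)$ attains it.

**The cost of unknown lengths.** Theorem 4 shows that the worst-case ratio between the best inference cost with unknown lengths and the best cost with known lengths is $\Theta(B^{1/3})$. The upper bound needs only the first two moments of the lengths.

### 1.2 Other Related Works

**LLM Inference and Fair Serving.** The model, the fairness constraint and the cost decomposition are due to Yao and Zhou (2026). Guldogan et al. (2024) analyze static batches formed from length bins, and Bai et al. (2026) build a serving system that aligns cache lengths. A separate line of work studies latency under a memory constraint (Jaillet et al. 2025), including uncertain or unknown lengths (Chen et al. 2025; Feng et al. 2026a, 2026b). Its objective does not include the batching externality. We know of no earlier constant-factor guarantee for the present problem with general random lengths.

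**Stochastic Scheduling.** For $\alpha=0$, our problem is stochastic scheduling of a batching machine. Koole and Righter (2001) and Pinedo (2007) study the structure of optimal policies in that setting under distributional assumptions. We use several established ideas:

- A length is independent of the decision to start the job, which yields relaxations for adaptive policies (Möhring et al. 1999).
- Truncated means measure the use of capacity (Dean et al. 2008).
- Rare large values can be accounted for separately (Kleinberg et al. 2000).
- A maximum is at most a threshold plus the excesses over it (Lai and Robbins 1976).
- A schedule can be analyzed by separating its full steps from the others (Graham 1969).

The main new step is Lemma 4. It cuts any adaptive schedule into blocks without looking at the length of the request being assigned.

## 2 Model

There are $n$ requests, all waiting at the outset. Request $j$ has length $o_j\in\{1,2,\dots\}$. As in Yao and Zhou (2026), the length counts both prompt and output tokens, and one token is processed per step. The lengths are independent and have finite means $\mu_j$. Write

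$$
\bar F_j(x)=\mathbb P(o_j>x),\qquad m_j(x)=\mathbb E\min\{o_j,x\},\qquad O=\sum_j o_j .
$$

Sums over $a$ run over nonnegative integers. In particular, $m_j(x)=\sum_{a<x}\bar F_j(a)$ for integer $x$.

A worker has $B$ slots. A request admitted at step $t_j$ holds a slot in steps $t_j,\dots,t_j+o_j-1$, and its *progress* at step $t$ is $t-t_j$. It cannot be paused, restarted or moved. Requests are admitted one at a time, so they are ordered even when they start in the same step.

**Fair Serving Metric.** The *leader* of a busy step is the active request that was admitted first. The *padding* of a token is the leader's progress minus the progress of the token's own request. A schedule is *$\alpha$-fair* if no token has padding above $\alpha$. Here $\alpha$ is a nonnegative integer, and $\alpha=\infty$ means that there is no constraint. The *batching externality* $E$ is the total padding of all tokens.

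**Scheduling Policy.** A policy repeatedly selects a waiting request, a worker and a start step. Start steps are nondecreasing on each worker. A policy may randomize, and it must serve every request.

- A *blind* policy observes only the completions that have occurred.
- An *informed* policy learns $o_j$ immediately after admitting $j$, before its next decision.
- A *clairvoyant* scheduler knows all lengths at the outset.

Every blind policy can be run as an informed policy. Our algorithms are blind and use one worker. The informed benchmark may use any number of workers.

**Objective and Performance Metric.** A step whose leader has progress $a$ takes time $f(a)$, where $f$ is positive and nondecreasing. Let $T$ be the total time of all busy steps on all workers. For one worker that never idles, $T$ is the makespan. The *step-count model* of Yao and Zhou is the case $f\equiv1$. We use general $f$ only in Sections 2.2 and 3.2.

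Serving a request of length $x$ alone takes time $\Phi(x)=\sum_{a<x}f(a)$. Put $M=\mathbb E\max_j\Phi(o_j)$. We write $\bar T_\pi$ and $\bar E_\pi$ for the expectations of $T$ and $E$ under policy $\pi$. Always $\bar T_\pi\ge M$. In the step-count model, also $T\ge O/B$.

### 2.1 An Example of Poor Batching

**Example 1.** Let $B=k^2$, $n=kB$ and $\alpha=0$. Exactly $B$ requests are risky: each has length $k+1$ with probability $1/k$, and length $1$ otherwise. The other requests have length $2$. Every request has mean $2$ and lies in the interval $[1,k+1]$.

If each of $k$ static batches receives $k$ risky requests, the expected makespan is at least $(1-1/e)k^2$. If the risky requests share one batch, the makespan is at most $3k$. Sorting by means or by these intervals can therefore lose a factor of order $\sqrt B$.

### 2.2 An Accounting Identity

Fix an informed policy. Let $\mathcal F_j$ be its information when it decides to admit $j$. This includes its random bits, that decision, and the full lengths of all earlier requests.

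Let $H_j$ be the number of steps, starting at $t_j$, in which some earlier request on the same worker is active. For $a<H_j$, let $d_j(a)$ be $t_j$ minus the start step of the leader of step $t_j+a$. For $a\ge H_j$, let $d_j(a)=0$. Both $H_j$ and $d_j(\cdot)$ are determined by $\mathcal F_j$, and $d_j$ is nonincreasing. Define the residual time

$$
R_j(h)=\sum_{a\ge h}\bar F_j(a)f(a)=\mathbb E\big(\Phi(o_j)-\Phi(h)\big)^+ .
$$

**Lemma 1 (Accounting identity).** *The length $o_j$ is independent of $\mathcal F_j$, and*

$$
\bar E_\pi=\sum_j\mathbb E\sum_a\bar F_j(a)\,d_j(a),\qquad \bar T_\pi=\sum_j\mathbb E\,R_j(H_j).
$$

*Proof of Lemma 1.* The run up to the decision to admit $j$ is a function of the random bits and the other lengths. This gives independence. Request $j$ has a token at progress $a$ exactly when $o_j>a$. That token has padding $d_j(a)$, and $j$ leads its step exactly when $a\ge H_j$. Charge each step to its leader and condition on $\mathcal F_j$. ∎

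## 3 Fair Scheduling Algorithms

Both algorithms work in *epochs*. An epoch starts with an empty worker, admits requests for a limited number of steps, and ends when its requests have finished. Its steps are numbered from $0$.

### 3.1 Gated FCFS (Warm-Up Case, Identical Distributions)

**Algorithm 1: GATE($\alpha$).** While requests are waiting, run an epoch as follows.

1. In each of steps $0,\dots,\alpha$, fill the free slots with waiting requests in index order.
2. Admit nothing further until the worker is empty.

The start steps within an epoch differ by at most $\alpha$, so GATE($\alpha$) is $\alpha$-fair. Put $w=\alpha+1$.

**Lemma 2 (Makespan of GATE).** *Let $f\equiv1$, and suppose GATE($\alpha$) runs $K+1$ epochs. Let $L_i$ be the longest length in epoch $i$. Then*

$$
KBw\le\sum_j\min\{o_j,w\},\qquad T\le \frac OB+\sum_{i=1}^{K+1}L_i .
$$

*Proof of Lemma 2.* In every epoch but the last, the first $w$ steps are full. Request $j$ contributes at most $\min\{o_j,w\}$ tokens to these steps. This proves the first bound.

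There are at most $O/B$ full steps. Once a step of epoch $i$ is not full, either the gate has closed or the queue is empty. No later step of the epoch admits a request, so at most $L_i$ steps remain, including the current one. ∎

For identically distributed lengths we drop the index $j$ and define

$$
N=\frac{Bw}{m(w)},\qquad \psi=\sum_a\min\Big\{\bar F(a),\frac1N\Big\}.
$$

Roughly, $N$ is the number of requests in an epoch. The quantity $\psi$ is the contribution of the top $1/N$ of the distribution to the mean length.

**Theorem 1 (Hard versus average constraints).** *Let $f\equiv1$, let the lengths be i.i.d., and let $\alpha$ be finite. Then*

$$
\bar T_{\mathrm{GATE}(\alpha)}\le\frac{n\mu}{B}+M+n\psi .
$$

*Every informed policy $\pi$ with $\bar E_\pi\le\alpha n\mu$ satisfies*

$$
\bar T_\pi\ge\max\Big\{\frac{n\mu}{B},\;M,\;\frac{n\psi}{3+\sqrt5}\Big\}.
$$

*In particular, $\bar T_{\mathrm{GATE}(\alpha)}\le(5+\sqrt5)\,\bar T_\pi$.*

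*Proof of Theorem 1.* Let $\theta$ be the least nonnegative integer with $\bar F(\theta)\le1/N$. Then $\psi=\theta/N+\mathbb E(o-\theta)^+$. Lemma 2 gives $\mathbb EK\le n/N$. Moreover,

$$
\sum_{i\le K}L_i\le K\theta+\sum_j(o_j-\theta)^+,\qquad \mathbb EL_{K+1}\le M .
$$

The upper bound follows.

For the lower bound, only the third term needs proof. Give a token at progress $a$ the weight

$$
\omega(a)=\min\Big\{1,\frac1{N\bar F(a)}\Big\},
$$

with $\omega(a)=1$ if $\bar F(a)=0$. The expected total weight is $n\psi$. Let $Y$ be the expectation of the weighted total padding, and put $\Lambda=n\psi/\bar T_\pi$.

*An upper bound on $Y$.* The function $\omega$ is nondecreasing and $d_j$ is nonincreasing. Chebyshev's association inequality, with probabilities $\bar F(a)/\mu$, gives

$$
\sum_a\bar F(a)\omega(a)d_j(a)\le\frac\psi\mu\sum_a\bar F(a)d_j(a).
$$

By Lemma 1,

$$
Y\le\frac\psi\mu\,\bar E_\pi\le w\Lambda\bar T_\pi .\tag{2}
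$$

*A lower bound on $Y$.* Fix a worker, a step $t$ and an integer $v\ge0$. Let $\mathcal N$ be the set of requests $j$ on this worker with

$$
0\le t-t_j<H_j\quad\text{and}\quad d_j(t-t_j)\le v .
$$

Every token of step $t$ with padding at most $v$ belongs to the leader or to a member of $\mathcal N$.

If $\mathcal N$ is nonempty, then step $t$ is busy, and all members of $\mathcal N$ start at most $v$ steps after its leader. Their first $w$ tokens therefore lie within $v+w$ consecutive steps. Hence

$$
\sum_{j\in\mathcal N}\min\{o_j,w\}\le B(v+w)\,\mathbf 1\{t\text{ is busy}\}.
$$

Whether $j\in\mathcal N$ is determined by $\mathcal F_j$. Taking expectations gives

$$
\mathbb E|\mathcal N|\le N(1+v/w)\,\mathbb P(t\text{ is busy}).
$$

Given $\mathcal F_j$, a member $j$ contributes expected weight $\bar F(t-t_j)\,\omega(t-t_j)\le1/N$ to step $t$. The leader contributes at most $1$. Summing over steps and workers, the tokens with padding at most $v$ have expected weight at most $(2+v/w)\bar T_\pi$.

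Now $Y$ is the sum over $v\ge0$ of the expected weight of the tokens with padding above $v$. If $\Lambda\ge2$, it follows that

$$
Y\ge\bar T_\pi\sum_{v\ge0}\Big(\Lambda-2-\frac vw\Big)^+\ge\frac{w(\Lambda-2)^2}{2}\,\bar T_\pi .
$$

Together with (2), this gives $(\Lambda-2)^2\le2\Lambda$. Thus $\Lambda\le3+\sqrt5$. ∎

### 3.2 Generalization (Arbitrary Distributions)

We now let each request have its own distribution, given as a probability vector on $\{1,\dots,P\}$. We allow any step time $f$ such that

$$
\Phi(2x)\le\kappa\,\Phi(x)\qquad\text{for all integers }x\ge1 .
$$

The step-count model has $\kappa=2$. An affine step time $f(a)=c_0+c_1(a+1)$ with $c_0,c_1\ge0$ allows $\kappa=4$.

The policy gives each request a *ticket* $(w,\theta)$, or decides to serve it alone. The *window* $w$ says that the request may enter during the first $w$ steps of an epoch. The *horizon* $\theta$ is the planned length of that epoch. A wider window lets more requests share an epoch but adds padding. A longer horizon costs more time but covers more of the request's tail. Requests with the same horizon share epochs, even if their windows differ.

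**Horizons.** Fix $\varepsilon\in(0,1]$. Let $J$ be the largest integer with $\Phi(J)\le2M$. Then $1\le J\le2P$. Put $\theta_0=2J$. Let $\theta_{i+1}$ be the largest positive integer with $\Phi(\theta_{i+1})<\Phi(\theta_i)/(1+\varepsilon)$, and stop when there is none. Call the resulting set $\mathcal G$.

Every integer $z\in[1,2J]$ can be rounded up to some $\theta\in\mathcal G$ with $\Phi(\theta)\le(1+\varepsilon)\Phi(z)$. Summing a geometric series gives

$$
\sum_{\theta\in\mathcal G}\Phi(\theta)\le2\kappa(1+1/\varepsilon)M .\tag{3}
$$

**The linear program.** Tickets range over $\theta\in\mathcal G$ and integers $1\le w\le\min\{\theta,\alpha+1\}$. Let $x_{jw\theta}$ be the probability that $j$ receives ticket $(w,\theta)$, and let $x_{j0}$ be the probability that it is served alone. Let $y_\theta$ be the planned number of epochs with horizon $\theta$. All variables are nonnegative, and the constraints are

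$$
x_{j0}+\sum_{w,\theta}x_{jw\theta}=1\qquad\text{for all }j,
$$

$$
\sum_j\sum_{w\le v}m_j(v)\,x_{jw\theta}\le Bv\,y_\theta\qquad\text{for all }\theta\in\mathcal G,\ v=1,\dots,\theta .\tag{4}
$$

Define

$$
\hat E=\sum_{j,w,\theta}(w-1)\mu_j\,x_{jw\theta},
$$

$$
\hat T=(1+\varepsilon)\sum_\theta\Phi(\theta)y_\theta+\sum_{j,w,\theta}R_j(\theta-w+1)\,x_{jw\theta}+\sum_jR_j(0)\,x_{j0}.
$$

The *budget version* minimizes $\hat T$ subject to $\hat E\le\mathcal E$, for a given $\mathcal E\ge0$. The *cost version* minimizes $c\hat T+\tau\hat E$, for given $c,\tau\ge0$. Serving every request alone is feasible for both.

**Algorithm 2: Tail-Matched Gating (TMG).**

1. Solve the linear program.
2. Independently for each request, draw a ticket or the decision to serve it alone, according to $x$.
3. For each $\theta\in\mathcal G$, run up to $K_\theta=\lceil(1+\varepsilon)y_\theta\rceil$ epochs on the requests with horizon $\theta$. At step $t$ of an epoch, fill the free slots with waiting requests of this horizon whose window exceeds $t$, smallest window first. End the epoch when the batch is empty after these admissions.
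4. Serve all remaining requests alone.

For $\lambda\in\{1,2\}$, put

$$
\rho_\lambda=2+2\kappa\Big(1+\frac2\lambda\Big)(1+\varepsilon)^2,\qquad A=4+2\kappa\Big(1+\frac1\varepsilon\Big)\Big(1+\frac1{\varepsilon^2}\Big).
$$

**Theorem 2 (Guarantee of TMG).** *Let the lengths be independent with given distributions on $\{1,\dots,P\}$, and let $\Phi(2x)\le\kappa\Phi(x)$. TMG is blind and $\alpha$-fair, and it runs in polynomial time.*

*(a) The budget version satisfies $\bar E_{\mathrm{TMG}}\le\mathcal E$. For every informed $\alpha$-fair policy $\pi$ with $\bar E_\pi\le\mathcal E$,*

$$
\bar T_{\mathrm{TMG}}\le\rho_1\bar T_\pi+AM .
$$

*(b) For every informed $\alpha$-fair policy $\pi$, the cost version satisfies*

$$
c\bar T_{\mathrm{TMG}}+\tau\bar E_{\mathrm{TMG}}\le\rho_2\,c\bar T_\pi+2\tau\bar E_\pi+AcM .
$$

Since $M\le\bar T_\pi$, both guarantees are multiplicative. In the step-count model, $\varepsilon=1$ gives the factors $70$ in (a) and $54$ in (b). If $M/\bar T_\pi\to0$, letting $\varepsilon\to0$ slowly gives $14+o(1)$ and $10+o(1)$.

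*Proof of Theorem 2.* The program has $O(nP^2)$ variables and constraints, and the execution uses only observed completions. We first compare the execution with the program, and then compare the program with $\pi$.

**Lemma 3 (Execution).** *For any feasible $(x,y)$, steps 2–4 produce an $\alpha$-fair schedule with $\bar E\le\hat E$ and $\bar T\le\hat T+(A-4)M$.*

*Proof of Lemma 3.* A request with window $w$ that enters an epoch starts by step $w-1$. Each of its tokens therefore has padding at most $w-1\le\alpha$. A request served alone has no padding. Tickets are independent of lengths, so $\bar E\le\hat E$.

Charge each request with ticket $(w,\theta)$ the amount

$$
\big(\Phi(o_j)-\Phi(\theta-w+1)\big)^+ ,
$$

whose expectation is $R_j(\theta-w+1)$.

Consider an epoch with horizon $\theta$. The leader of step $t$ has progress at most $t$, so the first $\theta$ steps take time at most $\Phi(\theta)$. A request with window $w$ that leads a later step has progress at least $\theta-w+1$. The charges therefore cover all later steps.

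Call a request *missed* if it has a ticket but is left for step 4. Since $\Phi$ is convex and $\Phi(0)=0$, its service time exceeds its charge by at most

$$
\Phi(\min\{o_j,\theta\})\le\frac{\Phi(\theta)}\theta\min\{o_j,\theta\}.\tag{5}
$$

Suppose $j$ has ticket $(w,\theta)$ and is missed. Note that $y_\theta>0$ by (4). Request $j$ was eligible in the first $w$ steps of each of the $K_\theta$ epochs. All these steps were therefore full, and every request admitted in them had window at most $w$. Thus

$$
Z:=\sum_{i\ne j}\mathbf 1\{i\text{ has horizon }\theta\text{ and window at most }w\}\,\frac{\min\{o_i,w\}}{w}\ \ge\ (1+\varepsilon)By_\theta .
$$

The summands are independent and lie in $[0,1]$. By (4), $\operatorname{Var}Z\le\mathbb EZ\le By_\theta$. For fixed $(w,\theta)$, the variable $Z$ is independent of the ticket and length of $j$. By Chebyshev's inequality, $j$ is missed with conditional probability at most $1/(\varepsilon^2By_\theta)$.

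Applying (4) with $v=\theta$, the expected sum of (5) over the missed requests of horizon $\theta$ is at most

$$
\frac1{\varepsilon^2By_\theta}\cdot\frac{\Phi(\theta)}\theta\cdot B\theta y_\theta=\frac{\Phi(\theta)}{\varepsilon^2}.
$$

A request without a ticket takes expected time $R_j(0)$. Since $K_\theta\le(1+\varepsilon)y_\theta+1$, we obtain

$$
\bar T\le\hat T+(1+\varepsilon^{-2})\sum_\theta\Phi(\theta).
$$

Now apply (3). ∎

**Lemma 4 (Relaxation).** *For every informed $\alpha$-fair policy $\pi$ and each $\lambda\in\{1,2\}$, there is a feasible $(x,y)$ with $\hat E\le\lambda\bar E_\pi$ and $\hat T\le\rho_\lambda\bar T_\pi+4M$.*

*Proof of Lemma 4.* Run $\pi$, and put $h_j=\min\{H_j,J\}$.

*Step 1: Blocks.* On each worker, scan the requests with $h_j>0$ in order of admission and divide them into blocks. The first request $i$ of a block fixes its parameters $s=t_i$ and $h=h_i$. A later request $j$ joins the current block if

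$$
t_j+h_j/2\le s+h ,\tag{6}
$$

and otherwise it opens a new block. The first request of a block also satisfies (6). The block of $j$ and its parameters are determined by $\mathcal F_j$.

Since $H_i\ge h$, some request admitted before $i$ is active throughout steps $s,\dots,s+h-1$. Call it the *anchor* of the block.

Identify step $t$ with the real interval $[t,t+1)$, and spread its time uniformly over that interval. The next block, with parameters $(s',h')$, has $s'+h'/2>s+h$. Hence the intervals $[s+h/2,s+h)$ of the blocks on one worker are disjoint. Because of the anchor, step $s+a$ takes time at least $f(a)$ for every $a<h$. As $f$ is nondecreasing, the interval $[s+h/2,s+h)$ carries time at least $\Phi(h)/2$. Therefore

$$
\sum_{\text{blocks}}\Phi(h)\le2T .\tag{7}
$$

*Step 2: Tickets.* For $j$ in a block with parameters $(s,h)$, put

$$
\delta_j=t_j-s,\qquad w_j=\lfloor\lambda\delta_j/2\rfloor+1,
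$$

and let $\theta_j$ be $2h$ rounded up to $\mathcal G$. By (6), $h-\delta_j\ge h_j/2>0$. The anchor gives

$$
d_j(a)\ge\delta_j\qquad\text{for }0\le a<h-\delta_j .\tag{8}
$$

In particular $\delta_j\le d_j(0)\le\alpha$, since $d_j(0)$ is the padding of the first token of $j$. Thus $w_j\le\delta_j+1\le\min\{\theta_j,\alpha+1\}$, and $(w_j,\theta_j)$ is a valid ticket. Also,

$$
\theta_j-w_j+1\ge2h-\delta_j\ge h_j .\tag{9}
$$

For every request put $q_j=m_j(h_j)/\mu_j\in[0,1]$. This is zero for requests outside the blocks. Define

$$
x_{jw\theta}=\mathbb E\big[q_j\mathbf 1\{(w_j,\theta_j)=(w,\theta)\}\big],\qquad x_{j0}=\mathbb E[1-q_j],
$$

$$
y_\theta=\Big(1+\frac2\lambda\Big)\,\mathbb E[\text{number of blocks with horizon }\theta].
$$

*Step 3: Capacity.* Fix a block and an integer $v\ge1$. Its requests with $w_j\le v$ have $0\le\delta_j<2v/\lambda$. Their first $v$ tokens lie within $(1+2/\lambda)v$ consecutive steps. Their values of $\min\{o_j,v\}$ therefore sum to at most $(1+2/\lambda)Bv$.

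Sum this bound over the blocks with horizon $\theta$ and take expectations. The ticket of $j$ is determined by $\mathcal F_j$, so $\min\{o_j,v\}$ may be replaced by $m_j(v)$. Since $q_j\le1$, constraint (4) follows.

*Step 4: Externality.* By (8) and the concavity of $m_j$,

$$
\sum_a\bar F_j(a)d_j(a)\ge\delta_j\,m_j(h-\delta_j)\ge\delta_j\,m_j(h_j/2)\ge\tfrac12\delta_j\,m_j(h_j).
$$

On the other hand, $q_j(w_j-1)\mu_j\le\frac\lambda2\delta_j\,m_j(h_j)$. Lemma 1 now gives $\hat E\le\lambda\bar E_\pi$.

*Step 5: Time.* The horizon $\theta$ of a block satisfies $\Phi(\theta)\le(1+\varepsilon)\kappa\Phi(h)$. By (7), the first term of $\hat T$ is at most $(\rho_\lambda-2)\bar T_\pi$.

Under the weights $\bar F_j(a)$, the average of $f$ over all $a$ is at most its average over $a\ge h_j$. The latter range has total weight $(1-q_j)\mu_j$. Hence $(1-q_j)R_j(0)\le R_j(h_j)$, which also holds trivially when $q_j=1$. Using (9) and Lemma 1, the other two terms of $\hat T$ sum to at most

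$$
2\sum_j\mathbb E\,R_j(h_j)\le2\bar T_\pi+2\sum_jR_j(J).
$$

It remains to show that $\sum_jR_j(J)\le2M$. For $a\ge J$, Markov's inequality and $\Phi(J+1)>2M$ give $\mathbb P(\max_io_i>a)\le\frac12$. By independence,

$$
\mathbb P\big(\max_io_i>a\big)\ge\sum_j\bar F_j(a)\prod_{i\ne j}\big(1-\bar F_i(a)\big)\ge\frac12\sum_j\bar F_j(a).
$$

Multiply by $f(a)$ and sum over $a\ge J$. The left side sums to at most $M$. ∎

For part (a), take $\lambda=1$ in Lemma 4. The resulting solution meets the budget, so the optimal value of $\hat T$ is at most $\rho_1\bar T_\pi+4M$. For part (b), take $\lambda=2$. In both cases Lemma 3 completes the proof of Theorem 2. ∎

## 4 Theoretical Extensions: The Exact Frontier as a Function of $\alpha$

Theorem 1 leaves a constant factor between GATE and the optimum. We now remove it for large batches and a broad class of tails. Throughout this section $f\equiv1$, and the lengths are i.i.d. with a fixed distribution.

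Assume that $\bar F(x)>0$ for all $x$, and that the tail is *rapidly varying*:

$$
\lim_{x\to\infty}\frac{\bar F(\beta x)}{\bar F(x)}=0\qquad\text{for every }\beta>1 .
$$

Geometric lengths satisfy this, as do Weibull and lognormal lengths rounded up to integers. Let $G$ be the least positive integer with $BG\bar F(G)\le1$. Then $G\to\infty$ as $B\to\infty$. For example, a geometric tail $\bar F(a)=e^{-a/\sigma}$ has $G\sim\sigma\ln B$.

Define the *utilization* and *mean padding* of a policy by

$$
u_\pi=\frac{n\mu}{B\bar T_\pi},\qquad e_\pi=\frac{\bar E_\pi}{n\mu}.
$$

Let $\varphi$ be the function in (1), with $\varphi(1)=1$.

**Theorem 3 (Exact frontier).** *Under these assumptions, let $B\to\infty$ and $n/(BG)\to\infty$.*

*(a) Every sequence of informed policies with $u_\pi\to u\in(0,1]$ has $e_\pi\ge(\varphi(u)-o(1))G$.*

*(b) For $u\in(0,1)$, GATE($\alpha$) with $\alpha=\lfloor Gu/(1-u)\rfloor$ has utilization $u+o(1)$ and mean padding $(\varphi(u)+o(1))G$.*

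*Proof of Theorem 3.* We first record that, for each fixed $\eta\in(0,1)$,

$$
BG\,\bar F((1-\eta)G)\to\infty,\qquad B\,\mathbb E\big(o-(1+\eta)G\big)^+\to0 .\tag{10}
$$

The first limit follows from $B(G-1)\bar F(G-1)>1$ and rapid variation. For the second, $\bar F(2x)\le\bar F(x)/4$ for all large $x$, so $\mathbb E(o-x)^+\le2x\bar F(x)$. Now use $BG\bar F(G)\le1$ and rapid variation.

Fix a positive integer $D$, and call the first $\min\{o_j,D\}$ tokens of request $j$ *early*. The expected number of early tokens is $n\,m(D)$, and $m(D)\to\mu$ as $D\to\infty$.

**Part (a).** Fix an integer $r\ge2$, and put $W=\lfloor G/(r+3)\rfloor$. For large $B$ we have $W\ge D$. Call a request *long* if its length exceeds $(r+2)W$, and let $p$ be the probability of this event. By (10), $pBW\to\infty$.

Divide the steps of each worker into cells $[iW,(i+1)W)$, for $i\in\mathbb Z$. A cell is *seeded* if a long request is admitted in it. A long request admitted in cell $i$ is active throughout cells $i+1,\dots,i+r+1$. Assign each early token to the cell in which its request was admitted. A cell receives at most $B(W+D)$ early tokens.

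*Counting cells.* Let $S$ be the number of seeded cells. Let $Z$ be the number of unseeded cells that lie at most $r$ cells after a seeded one. Each of these $S+Z$ cells is followed by a cell in which every step is busy. Hence

$$
(S+Z)W\le T .\tag{11}
$$

Let $\mathcal U$ be the set of requests that have no earlier long request in their own cell. Membership of $j$ is determined by $\mathcal F_j$, and exactly $S$ members are long. Therefore

$$
\mathbb E|\mathcal U|=\frac{\mathbb ES}{p}\le\frac{\bar T_\pi}{pW}=o(B\bar T_\pi)=o(n).
$$

All requests of unseeded cells lie in $\mathcal U$. So seeded cells receive $n\,m(D)-o(n)$ early tokens in expectation, which gives $BW\,\mathbb ES\ge n\,m(D)-o(n)$. By (11),

$$
BW\,\mathbb EZ\le n\Big(\frac\mu u-m(D)\Big)+o(n).\tag{12}
$$

*Counting cells with little padding.* The *lag* of a seeded cell $i$ is $i-i'$, where $i'$ is the earliest seeded cell in $[i-r,i]$. The long request of cell $i'$ remains active through cell $i+1$. Every early token assigned to cell $i$ therefore has padding at least $(i-i'-1)W$.

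We claim that, for $1\le\ell\le r$, at most $Z\ell/r$ seeded cells have lag below $\ell$. For such a cell $i$, the cell $i'$ begins a maximal run of seeded cells. Let $g$ be the number of consecutive unseeded cells just before that run, capped at $r$. Cells $i-r,\dots,i'-1$ are unseeded, so

$$
r-g\le i-i'\le\ell-1 .
$$

Each run thus accounts for at most $(\ell-r+g)^+$ cells $i$. This is at most $g\ell/r$, because $(r-\ell)(r-g)\ge0$. The values of $g$ sum to $Z$: the gaps between runs are counted identically, and on each worker the gap before the first run and the gap after the last both count $r$. The claim follows.

By the claim and (12), the expected number of early tokens in seeded cells of lag at least $\ell$ is at least

$$
n\Big[m(D)-\frac\ell r\Big(\frac\mu u-m(D)\Big)\Big]^+-o(n).
$$

Summing over $\ell=2,\dots,r$ and multiplying by $W$ gives a lower bound on $\bar E_\pi$. Let $B\to\infty$, and then let $D,r\to\infty$. We obtain

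$$
\liminf\frac{e_\pi}G\ge\int_0^1\Big(1-x\,\frac{1-u}u\Big)^+dx=\varphi(u).
$$

**Part (b).** Put $z=u/(1-u)$ and $\theta=(1+\eta)G$. Here $w=\alpha+1\sim zG$, so $N\sim BzG/\mu$. By Lemma 2, the expected number of epochs is at most

$$
1+\frac nN=(1+o(1))\frac{n\mu}{BzG}.\tag{13}
$$

Bound each $L_i$ in Lemma 2 by $\theta$ plus the excesses over $\theta$ in its epoch. By (10) and (13),

$$
\bar T\le\frac{n\mu}B\Big(1+\frac{1+\eta}z+o(1)\Big).
$$

Since $\eta$ is arbitrary, the utilization is at least $u-o(1)$.

Next consider the steps whose leader has progress at least $\theta$. There are at most $\sum_j(o_j-\theta)^+$ of them, and each has total padding at most $B\alpha$. By (10), their expected contribution is $o(nG)$.

In every other step, a request admitted at step $t_j$ of its epoch has padding at most $\min\{t_j,\theta\}$. Since $o_j$ is independent of $t_j$,

$$
\mathbb E\sum_j o_j\min\{t_j,\theta\}=\frac\mu{m(D)}\,\mathbb E\sum_j\min\{o_j,D\}\min\{t_j,\theta\}.
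$$

The early tokens of $j$ lie in steps from $t_j$ to $w+D-1$, and each step holds at most $B$ tokens. One epoch therefore contributes to the last sum at most

$$
B\sum_{t<w+D}\min\{t,\theta\}\le(1+\eta+o(1))\,BG^2\int_0^z\min\{x,1\}\,dx .
$$

The integral equals $z\varphi(u)$. Multiply by (13), and then let $\eta\to0$ and $D\to\infty$. The mean padding is at most $(\varphi(u)+o(1))G$.

Finally, $\varphi$ is strictly increasing. Applying part (a) along subsequences shows that both bounds are asymptotically equalities. ∎

**Remark 1.** The frontier is costly to move along. Full utilization forces mean padding of at least $(1-o(1))G$. Reducing it to $G/2$ forces half of the slots to stay empty, whatever the policy.

## 5 Profit and the Cost of Unknown Lengths

We return to the cost model of Yao and Zhou (2026), with $f\equiv1$. A step with $b$ active requests and leader progress $a$ costs $c+\tau b(a+1)$. Summing over steps gives their decomposition

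$$
C=cT+\tau Q+\tau E,\qquad Q=\sum_j\frac{o_j(o_j+1)}2 .
$$

Neither $Q$ nor token-metered revenue depends on the schedule. Maximizing expected profit therefore means minimizing $c\bar T+\tau\bar E$. Theorem 2(b) approximates this quantity within a constant factor, without using the fixed term $\tau Q$ to absorb any loss. With $\alpha=\infty$, the comparison includes unfair policies.

That comparison is with informed policies. The next theorem shows what changes when the benchmark is clairvoyant. Let $C^\star$ be the expected cost of an optimal clairvoyant schedule.

**Theorem 4 (The cost of unknown lengths).**

*(a) Suppose $\mathbb EQ<\infty$, and put $\alpha=\lfloor B^{1/3}\,\mathbb EQ/\mathbb EO\rfloor$. For all $c,\tau\ge0$, GATE($\alpha$) has expected cost at most $(2+\sqrt2\,B^{1/3})\,C^\star$.*

*(b) For every $B$, there are i.i.d. lengths and coefficients $c,\tau>0$ such that, for all large $n$, every informed policy has expected cost at least $B^{1/3}C^\star/210$.*

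*Proof of Theorem 4.* For (a), Lemma 2 gives $K\le O/(Bw)$. By the Cauchy–Schwarz inequality,

$$
\sum_{i\le K}L_i\le\Big(K\sum_jo_j^2\Big)^{1/2}\le\Big(\frac{2OQ}{Bw}\Big)^{1/2}.
$$

Take expectations, apply Cauchy–Schwarz again, and use $w\ge B^{1/3}\,\mathbb EQ/\mathbb EO$. This gives

$$
\bar T\le\big(1+\sqrt2\,B^{1/3}\big)\frac{\mathbb EO}B+M .
$$

Fairness gives $\bar E\le\alpha\,\mathbb EO\le B^{1/3}\,\mathbb EQ$. The claim follows because $C^\star\ge c\max\{\mathbb EO/B,M\}+\tau\,\mathbb EQ$.

For (b), put $k=\lceil B^{1/3}\rceil$, $c=B$ and $\tau=1$. Let each length be $k^2$ with probability $k^{-4}$, and $1$ otherwise. Then $\mathbb EO\le2n$ and $\mathbb EQ\le2n$. Static batches of equal lengths have $E=0$ and $T\le O/B+k^2+1$. Hence $C^\star\le5n$ once $n\ge B(k^2+1)$.

Consider an informed policy $\pi$. If $\bar E_\pi>kn\mu$, its expected cost exceeds $B^{1/3}n$. Otherwise, apply Theorem 1 with $\alpha=k$. We have $N\le B(k+1)\le2k^4$, and $\bar F(a)\ge k^{-4}$ for $a<k^2$. So $\psi\ge1/(2k^2)$. Since $k\le2B^{1/3}$,

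$$
c\bar T_\pi\ge\frac{Bn}{2k^2(3+\sqrt5)}\ge\frac{B^{1/3}n}{42}.
$$

In both cases the expected cost is at least $B^{1/3}C^\star/210$. ∎

**Remark 2 (Calibration of $\alpha$).** Yao and Zhou suggest choosing $\alpha$ as a multiple of $Q/O$. Theorem 4 shows that, with unknown lengths, the multiple $B^{1/3}$ achieves the optimal worst-case order. This choice does not depend on $c$ or $\tau$.

## 6 Conclusion

With unknown lengths, limiting the batching externality can cost a large share of throughput, and gated admission pays nearly the least possible amount. For arbitrary known distributions, it is within a constant factor of the optimal adaptive policy. For a common distribution, a single fairness parameter suffices. For rapidly varying tails and large batches, varying that parameter traces the exact frontier.

**Discussion: pooling and its limits.** Yao and Zhou observe that a large pool of known lengths makes homogeneous batches easy to form. Our lower bounds show that this benefit depends on knowing the lengths before admission. For i.i.d. unknown lengths, the per-request losses in Theorems 1 and 3 persist for an arbitrarily large backlog and any number of workers.

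The lower bounds do not apply to systems that pause, restart or migrate requests. We also do not treat release times, latency objectives or correlated lengths. The best constants in Theorems 1 and 2, and the exact frontier for power-law tails, remain open.

## References

Bai F, Zhang H, Chen Z, Du J, Chen Z, Lu Y (2026) AlignedServe: Orchestrating prefix-aware batching to build a high-throughput and computing-efficient LLM serving system. arXiv:2605.23389.

Chen Z, Ye Y, Zhou Z (2025) Adaptively robust LLM inference optimization under prediction uncertainty. arXiv:2508.14544.

Dean BC, Goemans MX, Vondrák J (2008) Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research* 33(4).

Feng Y, Yang Z, Zhang Y (2026a) Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996.

Feng Y, Liu S, Yang Z, Zhang Y (2026b) General non-clairvoyant KV-cache scheduling via regime-aware routing. arXiv:2607.09248.

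Graham RL (1969) Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics* 17(2).

Guldogan O, Kunde J, Lee K, Pedarsani R (2024) Multi-bin batching for increasing LLM inference throughput. arXiv:2412.04504.

Jaillet P, Jiang J, Mellou K, Molinaro M, Podimata C, Zhou Z (2025) Online scheduling for LLM inference with KV cache constraints. arXiv:2502.07115.

Kleinberg J, Rabani Y, Tardos É (2000) Allocating bandwidth for bursty connections. *SIAM Journal on Computing* 30(1).

Koole G, Righter R (2001) A stochastic batching and scheduling problem. *Probability in the Engineering and Informational Sciences* 15(4).

Lai TL, Robbins H (1976) Maximally dependent random variables. *Proceedings of the National Academy of Sciences* 73(2).

Möhring RH, Schulz AS, Uetz M (1999) Approximation in stochastic scheduling: The power of LP-based priority policies. *Journal of the ACM* 46(6).

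Pinedo M (2007) Stochastic batch scheduling and the "smallest variance first" rule. *Probability in the Engineering and Informational Sciences* 21(4).

Shahout R, Malach E, Liu C, Jiang W, Yu M, Mitzenmacher M (2024) Don't stop me now: Embedding based scheduling for LLMs. arXiv:2410.01035.

Yao D, Zhou Z (2026) Efficiency and cost alignment in batched LLM serving via resource-fair scheduling. arXiv:2608.02244.

Yu G-I, Jeong JS, Kim G-W, Kim S, Chun B-G (2022) Orca: A distributed serving system for Transformer-based generative models. *Proceedings of OSDI 2022*.
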